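# A SHORT PROOF OF DIRECTIONAL CONVERGENCE FOR GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Li, Peng and Zhao proved that gradient descent (GD) typically approaches a nondegenerate minimum along one line, from one side for small learning rates and from alternating sides for large ones. We give a short, self-contained proof of their theorem. It rests on one observation: near the minimum, the squared distance between two GD trajectories, divided by a suitable geometric sequence, is a convex function of time. This shows both that the exceptional initial points have measure zero and that all other trajectories align. The proof treats the two ranges of learning rates together and uses no infinite series, invariant manifold or linearization theorem. It also lowers the smoothness assumption from $C^3$ to $C^2$.

## 1 INTRODUCTION

Gradient descent (GD) for a loss $f:\mathbb R^n\to\mathbb R$ with learning rate $\eta>0$ is the iteration

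$$\mathbf x_{k+1}=F(\mathbf x_k),\qquad F(\mathbf x)=\mathbf x-\eta\nabla f(\mathbf x). \tag{1}$$

Chen et al. (2026) determined the direction from which GD typically arrives at a local minimum whose Hessian has simple extreme eigenvalues $0<\lambda_1<\lambda_n$. Below the threshold $\eta=2/(\lambda_1+\lambda_n)$, the direction converges. Above it, the direction converges up to a sign that flips at every step. For a quadratic loss this is the power method. For a general loss, the nonlinear terms mix the eigendirections, and the difficulty is to show that they almost never cancel the slowest one.

Our approach can be seen on the loss $f(x,y)=(x^2+3y^2)/2$ with $\eta=1/4$. Each step multiplies the two coordinates by $3/4$ and $1/4$. Choose the intermediate rate $c=1/2$, and take two trajectories whose initial points differ by $(p,q)$. Their squared distance, divided by $c^{2k}$, is

$$d_k=(9/4)^kp^2+(1/4)^kq^2,\qquad\text{so that}\qquad d_{k+2}-2d_{k+1}+d_k\ge\tfrac{9}{16}\,d_k .$$

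Higher-order terms in $f$ destroy the formula for $d_k$. The convexity of $d_k$ holds with room to spare, so it survives near the minimum. It turns out to be all that is needed.

This note makes two contributions.

- **A proof from one lemma.** Applied to two trajectories, convexity shows that almost no trajectory decays as fast as $c^k$. Applied to a trajectory and the minimum itself, it shows that the remaining trajectories eventually decay more slowly than $c^k$ at every step. Letting $c$ tend to the slowest linear rate gives the direction.
- **A weaker hypothesis.** The loss need only be $C^2$. In this class, the rescaled limits and linearizations behind earlier arguments can degenerate or fail to exist.

## 2 RELATED WORKS

The theorem proved here is Theorem 1 of Chen et al. (2026), who were motivated by the proof of Thom's gradient conjecture (Kurdyka et al., 2000). They control most trajectories with an invariant cone, and they place the others in a hypersurface defined by an infinite series. We keep their setting and their passage from a small ball to the whole basin by taking preimages, a device also used by Lee et al. (2016).

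Independently, Bégout et al. (2026) prove generic alignment for gradient flow and GD when $f$ is $C^3$ and the Hessian has simple spectrum. They build on classical linearization theory, in particular the $C^1$ linearization theorem of Hartman (1960). Kvalheim & Revzen (2021) construct partial linearizations as limits of rescaled iterates, and the series of Chen et al. is a limit of this type. The exceptional set can also be studied as a strong stable manifold (Shub, 1987). None of these results is used below.

The ideas in our proof have classical ancestors. Lewowicz (1980) studies hyperbolicity through Lyapunov functions of pairs of orbits and their successive differences. Convexity in time and growth-or-decay alternatives are established tools for evolution equations (Agmon & Nirenberg, 1967; Simon, 1983). For GD near a strict saddle, Dixit et al. (2021, Theorem 2) show that once the distance to the saddle stops contracting, it keeps expanding. Finally, the principle that a stable set meets each line in an expanding direction at most once is the uniqueness half of the stable manifold theorem. What we add is the observation that, because the Hessian is symmetric, a single perfect square supplies everything of this kind that the theorem requires.

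## 3 MAIN RESULTS

Let $\mathbf x^*$ be a local minimum of $f$, and let $V_\eta$ be the set of initial points whose trajectories (1) converge to $\mathbf x^*$. As in Chen et al. (2026), we assume that

$$F^{-1}(W)\text{ is Lebesgue null whenever }W\subset\mathbb R^n\text{ is Lebesgue null.} \tag{2}$$

**Theorem 1:** Let $f\in C^2(\mathbb R^n)$ satisfy (2), and let $\nabla^2f(\mathbf x^*)$ have eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_{n-1}<\lambda_n$. Then the following holds for almost every $\mathbf x_0\in V_\eta$.

- If $0<\eta<2/(\lambda_1+\lambda_n)$, then $\dfrac{\mathbf x_k-\mathbf x^*}{\|\mathbf x_k-\mathbf x^*\|}$ converges to a unit eigenvector for $\lambda_1$.
- If $2/(\lambda_1+\lambda_n)<\eta<2/\lambda_n$, then $(-1)^k\dfrac{\mathbf x_k-\mathbf x^*}{\|\mathbf x_k-\mathbf x^*\|}$ converges to a unit eigenvector for $\lambda_n$.

The conclusion includes that the denominators never vanish. The case $f\in C^3$ is the theorem of Chen et al. (2026). Section 3.1 and Appendix A contain the entire proof.

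### 3.1 PROOF FOR BOTH RANGES OF $\eta$

Translate so that $\mathbf x^*=\mathbf 0$. The symmetric matrix $A=DF(\mathbf 0)=I-\eta\nabla^2f(\mathbf 0)$ has eigenvalues $\mu_i=1-\eta\lambda_i\in(-1,1)$. The extreme ones, $\mu_1$ and $\mu_n$, are simple, and their sum is $2-\eta(\lambda_1+\lambda_n)$. So $A$ has exactly one eigenvalue $\mu$ of largest modulus: it is $\mu_1>0$ in the first case and $\mu_n<0$ in the second.

Let $\mathbf v$ be a unit eigenvector for $\mu$. Put $a=|\mu|=\|A\|<1$, and let $b<a$ be the largest modulus of the other eigenvalues. We must show that $(\operatorname{sign}\mu)^k\,\mathbf x_k/\|\mathbf x_k\|$ converges to $\mathbf v$ or to $-\mathbf v$.

Since $A$ is symmetric, for all $c>0$ and $\mathbf z\in\mathbb R^n$ we have

$$c^{-4}\|A^2\mathbf z\|^2-2c^{-2}\|A\mathbf z\|^2+\|\mathbf z\|^2=\|(c^{-2}A^2-I)\mathbf z\|^2. \tag{3}$$

This identity and the mean value inequality give our only lemma, proved in Appendix A.

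**Lemma 1:** For each $c\in(b,a)$, there is a closed ball $B$ centered at $\mathbf 0$ such that, for all $\mathbf x_0,\mathbf y_0\in B$, the sequence

$$d_k=c^{-2k}\|F^k(\mathbf x_0)-F^k(\mathbf y_0)\|^2$$

is convex, meaning that $d_{k+1}-d_k$ is nondecreasing. Moreover, $d_1>d_0$ if $\mathbf x_0-\mathbf y_0$ is a nonzero multiple of $\mathbf v$.

We use convexity in only one way: *a convex sequence that increases once keeps increasing and tends to infinity.* Fix $c\in(b,a)$, take $B$ from Lemma 1, and consider the closed set

$$S=\{\mathbf x_0\in B:\ \|\mathbf x_k\|\le c^k\|\mathbf x_0\|\text{ for all }k\ge0\}.$$

**Step 1: $S$ is null.** If $\mathbf x_0,\mathbf y_0\in S$, then $d_k$ is bounded, so $d_1\le d_0$. By the last assertion of Lemma 1, each line parallel to $\mathbf v$ therefore contains at most one point of $S$. By Fubini's theorem, $S$ is null.

**Step 2: Almost every trajectory decays at the slowest rate.** Let $\mathbf x_0\in B\setminus S$ and take $\mathbf y_0=\mathbf 0$. Then $d_k>d_0$ for some $k$, so the sequence increases at some step, and hence at every later step. In other words,

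$$\|\mathbf x_{k+1}\|>c\|\mathbf x_k\|\quad\text{for all large }k. \tag{4}$$

Every trajectory starting in $V_\eta$ enters $B$. Thus (4) holds for all $\mathbf x_0\in V_\eta$ outside $\bigcup_{m\ge0}F^{-m}(S)$, a null set by Step 1 and (2). Since $\mathbf 0$ is fixed, (4) also shows that no $\mathbf x_k$ equals $\mathbf 0$. Apply this to a sequence of values $c\uparrow a$ and discard the countably many resulting null sets. For almost every $\mathbf x_0\in V_\eta$, we obtain

$$\liminf_{k\to\infty}\frac{\|\mathbf x_{k+1}\|}{\|\mathbf x_k\|}\ge a. \tag{5}$$

**Step 3: The rate determines the direction.** For such a trajectory, write $\mathbf x_k=t_k\mathbf v+\mathbf w_k$ with $\mathbf w_k\perp\mathbf v$. Since $\mathbf x_{k+1}=A\mathbf x_k+o(\|\mathbf x_k\|)$, inequality (5) and Pythagoras' theorem give

$$(a^2-o(1))\|\mathbf x_k\|^2\le\|A\mathbf x_k\|^2\le a^2\|\mathbf x_k\|^2-(a^2-b^2)\|\mathbf w_k\|^2 .$$

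Hence $\|\mathbf w_k\|/\|\mathbf x_k\|\to0$ and $|t_k|/\|\mathbf x_k\|\to1$. It follows that

$$\frac{\mathbf x_k}{\|\mathbf x_k\|}=\operatorname{sign}(t_k)\,\mathbf v+o(1),\qquad t_{k+1}=\mu t_k+o(\|\mathbf x_k\|)=(\mu+o(1))\,t_k .$$

By the second relation, $(\operatorname{sign}\mu)^k\operatorname{sign}(t_k)$ is eventually a constant, $1$ or $-1$. The first relation then proves Theorem 1. $\square$

### 3.2 COMPARISON AND DISCUSSION OF EARLIER PROOFS

The table shows what replaces each part of the original proof.

| Task | Chen et al. (2026) | This note |
|---|---|---|
| Keeping trajectories near $\mathbf x^*$ | An earlier forward-invariance theorem and two lemmas | $a<1$ |
| Showing the exceptional set is null | Four lemmas, a series and its termwise derivative, the inverse function theorem, Sard's theorem | Convexity and Fubini's theorem |
| Aligning the other trajectories | An invariant cone and a recursion with a fractional exponent | The same convexity and Pythagoras' theorem |
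| Excluding arrival in finite time | A further family of null sets | Contained in (4) |
| Large learning rates | A second pass through the argument | The sign of $\mu$ |

A deduction from Hartman's theorem or from Kvalheim & Revzen (2021) is brief only because the cited theorem constructs a linearizing map and proves it differentiable, which is the hard part. Those theorems also assume that $A$ is invertible, and Theorem 1 does not. For example, $f(x,y)=x^2/2+y^2+y^4/2$ with $\eta=1/2$ gives $F(x,y)=(x/2,-y^3)$, which satisfies all our hypotheses. A deduction from the strong stable manifold theorem requires the construction of that manifold, and then an argument for the trajectories outside it.

The saving comes from asking for less. We never construct a hypersurface containing the exceptional points, and we never determine the limit of $\mu^{-k}\mathbf x_k$. Under our hypotheses that limit may carry no information: Appendix B gives a $C^2$ loss for which it vanishes at every initial point near the minimum.

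## 4 CONCLUSION

Directional convergence of GD follows from the convexity of the rescaled squared distance between two trajectories. The argument covers both ranges of learning rates and needs only a continuous Hessian. Two questions lie beyond it.

- Methods with momentum have a nonsymmetric linearization, so (3) does not apply directly. Is there an equally simple identity in an adapted norm?
- At a degenerate minimum, $A$ has the eigenvalue $1$, and small balls need not be invariant. What part of the argument survives under a Łojasiewicz inequality?

## APPENDIX A: PROOF OF LEMMA 1

Let $B$ have radius $r>0$. For $\mathbf x_0,\mathbf y_0\in B$, put $\mathbf z=\mathbf x_0-\mathbf y_0$. For $j=1,2$, the map $F^j-A^j$ is $C^1$ with zero derivative at $\mathbf 0$. The mean value inequality therefore gives

$$F^j(\mathbf x_0)-F^j(\mathbf y_0)=A^j\mathbf z+o(\|\mathbf z\|)\quad\text{as }r\to0,$$

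uniformly in $\mathbf x_0,\mathbf y_0\in B$. For small enough $r$, this has three consequences.

1. Taking $\mathbf y_0=\mathbf 0$ gives $\|F(\mathbf x_0)\|\le(a+o(1))\|\mathbf x_0\|$. Since $a<1$, we have $F(B)\subset B$.
2. If $\mathbf z$ is a nonzero multiple of $\mathbf v$, then $d_1=(a^2/c^2+o(1))\,d_0>d_0$.
3. No eigenvalue of $A$ has modulus $c$, so $c^{-2}A^2-I$ is invertible. By (3),
$$d_2-2d_1+d_0=\|(c^{-2}A^2-I)\mathbf z\|^2+o(\|\mathbf z\|^2)\ge0 .$$

By item 1, we may apply item 3 to the pair $F^k(\mathbf x_0),F^k(\mathbf y_0)$. Multiplying the result by $c^{-2k}$ gives $d_{k+2}-2d_{k+1}+d_k\ge0$ for every $k\ge0$. $\square$

## APPENDIX B: THE EXAMPLE IN SECTION 3.2

This example is not used in the proof of Theorem 1. Put $\ell(s)=\log(1/|s|)$, and define $h$ by $h(0)=h'(0)=0$ and

$$h'(s)=s+\frac{s}{\ell(s)}\quad(0<|s|\le1/e),\qquad h''(s)=3\quad(|s|\ge1/e).$$

On the first range, $h''=1+1/\ell+1/\ell^2$. Thus $h\in C^2(\mathbb R)$, $h''(0)=1$ and $1\le h''\le3$.

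Take $f(s,u)=h(s)+2u^2$ and $\eta=1/10$. Then $F$ is a diffeomorphism, and the first case of Theorem 1 applies with $\mu=9/10$. For $0<|s_0|\le1/e$,

$$s_{k+1}=\mu s_k\Big(1-\frac1{9\ell(s_k)}\Big),\qquad u_k=(3/5)^ku_0 .$$

The ratio $s_{k+1}/s_k$ lies in $[4/5,9/10)$, so $\ell(s_k)\le\ell(s_0)+k\log(5/4)$. Hence $\sum_k1/\ell(s_k)$ diverges, and $\mu^{-k}s_k\to0$. The same limit is trivial if $s_0=0$. Therefore $\mu^{-k}\mathbf x_k\to\mathbf 0$ for every initial point near the origin.

In particular, no local $C^1$ diffeomorphism conjugates $F$ to $A$, since it would produce trajectories with $\|\mathbf x_k\|$ comparable to $\mu^k$.
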